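# Graph-Structured Crawling: The Value of the Graph

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crawler tracks objects that change over time, and related objects tend to change together. Bateni, Chen, Esfandiari, and Tavakkol captured this with the latent Bernoulli process model, and showed that using its graph optimally is #P-hard even for one step. We ask how much is lost by not using the graph at all. For the long-run hitting rate under constant update rates, the worst-case loss is a factor of exactly $e/(e-1)\approx1.582$. Our main result is that the same constant holds under arbitrary seasonality, up to an error that vanishes when updates are rare in each step or queries are made in large batches. With no assumption on the rates, the factor is below $1.762$. These guarantees are achieved by polynomial-time schedules that use only the marginal update probabilities and ignore every observation. They hold even against a crawler that sees all updates as they happen. The picture changes when the reward depends on freshness: on $n$ objects, the graph is then worth a factor of $\Theta(\sqrt n)$ in the worst case.

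## 1 INTRODUCTION

In the classical approach to crawling, one estimates how often each object changes and revisits the objects according to a fixed schedule [3, 6]. This approach overlooks the connections between objects. If one park has just shortened its opening hours, nearby parks have probably done the same, and a crawler could check them next.

Bateni et al. [4] formalized this idea in the latent Bernoulli process model. Hidden events occur at seasonally varying rates, and a weighted graph determines which objects each event updates. Exploiting the graph is expensive. It has to be learned, and even when it is known, selecting the best next query is #P-hard [4]. Before paying these costs, one would like to know how large the benefit can be.

In this paper, we study the *value of the graph*. This is the long-run ratio between the reward of the best crawler that knows the whole model and the reward of the best schedule, which needs only the marginal update probabilities. Our contributions are the following:

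- For the hitting rate under constant rates, we determine the worst-case value at every load. If $P$ is the expected number of updates per step, it is $\min\{1,P\}/(1-e^{-P})$, which peaks at $e/(e-1)$ (Theorems 4.1 and 5.1).
- For arbitrary time-varying rates, we give a schedule that earns a $1-1/e-\eta$ fraction of the optimum in the long run (Theorem 5.4). Here $\eta\le\frac32\varepsilon^{1/3}$ if all update probabilities are at most $\varepsilon$. For unrestricted rates, $\eta\le 1/(2\sqrt B)$ if queries come in batches of $B$.
- We find the exchange rate between the graph and bandwidth. With $s$ times as many queries, $1-1/e$ becomes $s(1-e^{-1/s})$, and this is tight.
- Without any assumption on the rates, we obtain the fraction $(1+e^{-2})/2>0.567$ (Theorem 5.5). Thus long-run crawling has a polynomial-time constant-factor approximation on every graph.
- For the freshness rewards of [4] and constant rates, we show that the worst-case value is $\Theta(\sqrt n)$ (Theorem 6.1).

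The main difficulty is seasonality. The probability of a miss is convex in the update intensity accumulated between two queries, so uneven gaps hurt a schedule, and bursts of updates can force the gaps to be uneven. We prove a sharp integral inequality (Lemma 5.3) showing that bursts also limit the informed crawler, by enough to leave the constant unchanged.

Section 2 reviews related work, and Section 3 defines the value of the graph. Section 4 shows what schedules cannot achieve, and Section 5 presents our schedules. Section 6 treats freshness, and Section 7 concludes.

## 2 RELATED WORK

Bateni et al. [4] introduced the model that we study. They gave an exponential-time dynamic program, suggested a sampling variant, and evaluated a reinforcement learning crawler. They did not bound the gain over crawlers that ignore the graph. Cho and Garcia-Molina [6] and Azar et al. [3] optimized refresh policies for pages with constant change rates. Busa-Fekete et al. [5] added noisy change signals for individual pages. Cho and Ntoulas [7] proposed sampling a few pages of each site and then downloading the sites that appear to have changed. The adaptive crawlers in our lower bounds use this idea. Mahmoody et al. [13] studied items that reach several nodes at once, but optimized over memoryless schedules and counted each item only once.

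With constant rates, finding the best schedule is a well-studied problem. Itai and Rosberg [10] considered it for stations with unit buffers. They bounded the throughput of schedules by $1-\prod_v(1-p_v)$ and analyzed a golden ratio schedule. It is also a case of the concave recharging bandits of Kleinberg and Immorlica [11], who gave an approximation scheme. Our constant-rate schedule is their interleaving of randomly shifted arithmetic progressions, and Theorem 5.1 is a short calculation about it. Papadigenopoulos et al. [14] obtained a $(1-1/e)$-approximation for monotone recharging payoffs. Guha et al. [9] obtained constant factors for classes of restless bandits with independent arms. In these works the dynamics are time-invariant, and querying one arm reveals nothing about another.

The constant $e/(e-1)$ is also the correlation gap of monotone submodular functions [1], and the adaptivity gap of stochastic submodular maximization with independent items [2]. Those bounds have no additive term, whereas in our problem no constant bound holds without one (Remark 4.2). Ghuge et al. [8] used a union of $\sqrt n$ stars, as we do, to prove a polynomial adaptivity gap for a one-shot correlated probing problem. Our roundings use systematic sampling [12], the mean-variance bound of Scarf [15], and the matching construction of Shmoys and Tardos [16].

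## 3 THE VALUE OF THE GRAPH

In this section, we recall the model of [4] and define the quantity that we study.

**Updates.** Let $V$ be a set of $n$ objects. At each step $t=1,2,\dots$, the latent process of $u\in V$ *fires* with probability $\lambda_u(t)$. A firing of $u$ reaches $v$ with probability $w(u\to v)$, and $v$ is *updated* if some firing reaches it. All these coin flips are independent. Thus $v$ is updated at step $t$ with marginal probability
$$p_v(t)=1-\prod_{u}\bigl(1-\lambda_u(t)\,w(u\to v)\bigr).$$
As in the hardness result of [4], the rates are part of the input. They may be any sequences in $[0,1]$, including any realization of the autoregressive seasonality in [4].

Let $N_v(t)$ count the updates of $v$ up to step $t$. For $i\le t$, the probability that $v$ has no update in $(i,t]$ is
$$\sigma_v(i,t)=\prod_{i<j\le t}\bigl(1-p_v(j)\bigr).$$

**Crawlers.** After the updates of each step, a crawler queries one object. The query is a *hit* if the object has been updated since it was last queried (or since time $0$), and a *miss* otherwise. The crawler observes this bit and earns $1$ for a hit. If $v$ is queried at the set of steps $Q_v$, the number of hits on $v$ is
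$$\bigl|\{N_v(t):t\in Q_v\}\setminus\{0\}\bigr|.\tag{1}$$
In particular, additional queries never reduce the number of hits. Let $\mathsf{OPT}_T$ be the largest expected number of hits in $T$ steps, over all adaptive crawlers that know the model.

**Schedules.** A *schedule* chooses all its queries in advance, possibly at random. By (1), we may let it leave steps idle. If it queries $v$ at step $i$ and next at step $t$, the second query is a hit with probability $1-\sigma_v(i,t)$. Hence its expected reward depends only on the marginals. Let $\mathsf{SCH}_T$ be the largest expected number of hits of a schedule. Let $\mathsf{SCH}^{(s)}_T$ be the same quantity when $s$ queries per step are allowed.

**Value.** For an instance with $\mathsf{OPT}_T\to\infty$, the *value of the graph* is
$$\Gamma=\limsup_{T\to\infty}\frac{\mathsf{OPT}_T}{\mathsf{SCH}_T}.$$
To justify the name, consider the instance with the same marginals whose graph has only self-loops. There, whatever has been observed, a query at step $t$ to an object last queried at step $i$ is a hit with probability $1-\sigma_v(i,t)$. The expected reward of any crawler is then an average of the rewards of schedules. So $\mathsf{SCH}_T$ is exactly the most that a crawler, adaptive or not, can guarantee from the marginals alone.

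## 4 AN IMPOSSIBILITY RESULT FOR SCHEDULES

In this section, we construct instances on which the graph is useful. Let $\mathcal S(m,p)$ consist of $m$ disjoint stars, each with one center and $m-1$ leaves. Each center fires with probability $p$ per step, and its firing reaches its whole star with probability $1$. Leaves never fire. There are $n=m^2$ objects, and every marginal equals $p$.

**Theorem 4.1.** *Fix $P>0$ and an integer $s\ge1$. On $\mathcal S(m,P/m^2)$, as $m\to\infty$,*
$$\liminf_{T\to\infty}\frac{\mathsf{OPT}_T}{T}\ge\min\{1,P\}-o(1),\qquad \sup_T\frac{\mathsf{SCH}^{(s)}_T}{T}\le s\bigl(1-e^{-P/s}\bigr)+o(1).$$

*Proof.* Write $p=P/m^2$.

**Step 1: Schedules.** The *gap* of a query is the time since the previous query to the same object, or since time $0$. A query with gap $g$ is a hit with probability $1-(1-p)^g$, which is increasing and concave in $g$. The gaps of the $sT$ queries sum to at most $nT$. By Jensen's inequality,
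$$\mathsf{SCH}^{(s)}_T\le sT\bigl(1-(1-p)^{n/s}\bigr),$$
and $(1-p)^{n/s}\to e^{-P/s}$.

**Step 2: An adaptive crawler.** Use rounds of $L=m+\lceil m^{3/2}\rceil$ steps. Each round begins by querying the centers in a fixed order. A star is *flagged* if its center gave a miss in the previous round and a hit in this one. The crawler then queries the leaves of flagged stars, once each, for as long as the round lasts. Unused steps are filled with queries to leaves. These do not affect the flags, so by (1) we may disregard them.

A flagged star was not flagged in the previous round, so its leaves were not queried in that round. Its center has fired since that round began. Hence all queries to its leaves are hits.

In every round after the first, the number $Z$ of flagged stars is binomial with parameters $m$ and $q(1-q)$, where
$$q=1-(1-p)^L=(1+o(1))P/\sqrt m.$$
Thus $Z/\sqrt m\to P$ in probability. The fraction of hits in the round is at least $\min\{(m-1)Z,\,L-m\}/L$. This quantity is bounded and tends to $\min\{P,1\}$ in probability, so it also does so in expectation. □

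**Remark 4.2.** Over short horizons, no constant bound is possible. Fix $\beta\in(0,1)$, and let the centers fire with probability $\beta$ at step $1$ and never again. In $T=\lfloor\beta n\rfloor$ steps, a schedule earns at most $\beta T$. A crawler that first queries the centers earns $(1-o(1))T$. Hence an additive loss of order $n$ is necessary in Theorems 5.4 and 5.5.

## 5 GRAPH-OBLIVIOUS SCHEDULES

In this section, we construct schedules that match Theorem 4.1. The proofs use only that updates at different steps are independent, so the joint law within a step may be arbitrary. They also remain valid if the crawler defining $\mathsf{OPT}_T$ sees all past and present updates for free.

### 5.1 Constant Rates

**Theorem 5.1.** *Suppose that $p_v(t)=p_v$ for all $t$, and let $P=\sum_vp_v>0$. There is a single schedule that, for every $T$, makes at least $(1-e^{-P})T-2n$ hits in expectation. Consequently,*
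$$\Gamma\le\frac{\min\{1,P\}}{1-e^{-P}}\le\frac e{e-1}.$$

*Proof.* Discard the objects with $p_v=0$. Draw independent offsets $\theta_v$ uniformly from $(0,1]$. Give $v$ a *mark* at each point $(\theta_v+j)/p_v$, for $j=0,1,\dots$. Sort all marks, and at step $t$ query the owner of the $t$-th mark.

Condition on $\theta_v$, and consider two consecutive marks of $v$. For $u\ne v$, let $Z_u$ be the number of marks of $u$ between them. These variables are independent. Write $p_u/p_v=k+\phi$, with $k$ an integer and $0\le\phi<1$. Then $Z_u$ equals $k+1$ with probability $\phi$ and $k$ otherwise, so
$$\mathbb E\,(1-p_v)^{Z_u}=(1-p_v)^k(1-\phi p_v)\le e^{-p_u}.$$
The two queries are $1+\sum_{u\neq v}Z_u$ steps apart. Therefore the second is a miss with probability at most
$$(1-p_v)\prod_{u\ne v}e^{-p_u}\le e^{-P}.$$

The number of marks in $(0,T/P]$ has mean $T$ and never exceeds $T+n$. At most $n$ of these marks are the first of their object, and at most $n$ are executed after step $T$. So the first $T$ steps contain at least $(1-e^{-P})(T-n)-n$ hits in expectation.

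Finally, each hit uses its own step and its own update, so $\mathsf{OPT}_T\le\min\{1,P\}T$. The resulting ratio is largest at $P=1$. □

By Theorem 4.1, the first bound on $\Gamma$ is tight for every $P$.

### 5.2 A Relaxation for Seasonal Rates

When rates vary, sorting marks can move a query out of the season for which it was intended. Moreover, counting steps and updates no longer gives a useful bound on $\mathsf{OPT}_T$. We use instead the following linear program, which depends only on the marginals:
$$\begin{aligned}\mathsf{LP}_T=\max_{x\ge0}\quad&\sum_{v\in V}\sum_{t\le T}x_v(t)\\ \text{subject to}\quad&\sum_v x_v(t)\le1&&\text{for all }t\le T,\\&\sum_{i\le t}x_v(i)\,\sigma_v(i,t)\le1&&\text{for all }v\text{ and }t\le T.\end{aligned}\tag{2}$$

**Lemma 5.2.** $\mathsf{OPT}_T\le\mathsf{LP}_T$.

*Proof.* Given a crawler, let $x_v(t)$ be the probability that it makes a hit on $v$ at step $t$. The objective is its expected reward, and the first constraint is immediate.

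Fix $v$ and $t$. For $i\le t$, let $E_i$ be the event that $v$ is hit at step $i$ and has no update in $(i,t]$. Updates after step $i$ are independent of everything up to step $i$, so $\Pr(E_i)=x_v(i)\sigma_v(i,t)$. The events $E_i$ are disjoint, because a second hit requires a new update. This gives the second constraint. □

**The clock of an object.** Fix a feasible $x$ and an object $v$, and let $X_v=\sum_tx_v(t)$. We measure time by the amount of $x_v$ that has been used. For $0<b\le y\le X_v$, define
$$\tau_v(y)=\min\Bigl\{t:\sum_{i\le t}x_v(i)\ge y\Bigr\},\qquad\rho_v(b,y)=\sigma_v\bigl(\tau_v(b),\tau_v(y)\bigr).$$
The set $\tau_v^{-1}(t)$ is an interval of length $x_v(t)$. If consecutive queries to $v$ are made at steps $\tau_v(b)$ and $\tau_v(y)$, then $\rho_v(b,y)$ is the probability that the second is a miss. The definition of $\sigma_v$ and the second constraint of (2) give
$$\rho_v(b',y)=\rho_v(b',b)\,\rho_v(b,y)\quad(b'\le b\le y),\qquad\int_0^y\rho_v(b,y)\,db\le1.\tag{3}$$

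The function $e^{-(y-b)}$, which corresponds to a steady stream of updates, satisfies (3). The next lemma says that it is the worst case on average, simultaneously for every lag. Integrals over empty ranges are zero.

**Lemma 5.3.** *For every feasible $x$, every $v$, and every $a>0$,*
$$\int_a^{X_v}\rho_v(y-a,y)\,dy\le e^{-a}X_v.$$

*Proof.* We drop the subscript $v$ and assume $X>0$.

**Step 1: Periodic extension.** Tile the real line by the intervals $(kX,(k+1)X]$, $k\in\mathbb Z$. For $b\le y$ in the same tile, define $\rho(b,y)$ by translation. For $b\le y$ in different tiles, set $\rho(b,y)=0$. The product rule in (3) still holds. Define
$$c(y)=\int_{-\infty}^y\rho(b,y)\,db,\qquad z(y)=1-c(y),\qquad g_r(y)=\rho(y,y+r).$$
These functions have period $X$. By (3), they take values in $[0,1]$, and $g_r\ge g_a$ for $0\le r\le a$. Write $\langle h\rangle$ for the integral of $h$ over one period. Our goal is $e^a\langle g_a\rangle\le X$.

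**Step 2: An identity.** Fix $y$. For $b\le y$, the product rule gives
$$F(b):=\int_{-\infty}^b\rho(b',y)\,db'=c(b)\,\rho(b,y).$$
The function $F$ is Lipschitz, and $F'(b)=\rho(b,y)$ almost everywhere. Hence
$$\frac{d}{db}\Bigl(e^{y-b}F(b)\Bigr)=e^{y-b}z(b)\,\rho(b,y)$$
almost everywhere. Integrating over $b\in[y-a,y]$, we obtain
$$c(y)-e^a\,c(y-a)\,g_a(y-a)=\int_0^ae^r\,z(y-r)\,g_r(y-r)\,dr.$$

**Step 3: Averaging.** Integrate this identity over one period in $y$. Since $\langle\cdot\rangle$ is invariant under translation,
$$\langle c\rangle-e^a\langle c\,g_a\rangle=\int_0^ae^r\langle z\,g_r\rangle\,dr\ge(e^a-1)\langle z\,g_a\rangle.$$
Using $c+z=1$ and $g_a\le1$, we conclude that
$$e^a\langle g_a\rangle=e^a\langle c\,g_a\rangle+e^a\langle z\,g_a\rangle\le\langle c\rangle+\langle z\,g_a\rangle\le\langle c+z\rangle=X.\qquad\square$$

### 5.3 Rounding by Blocks

Lemma 5.3 suggests querying each object at equal intervals of its own clock. Different objects may then request the same step, and we resolve these conflicts within short blocks.

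Cut time into consecutive blocks of $K$ steps. Let $\delta_K$ be the supremum, over objects $v$ and blocks, of the probability that $v$ is updated at some step of the block other than the first. Set
$$\eta_K=\frac1{2\sqrt K}+\delta_K.$$

**Algorithm 1** SeasonalSchedule

> **Input:** marginals $p_v(t)$, horizon $T$, block length $K$, queries per step $s$
>
> 1. Compute an optimal solution $x$ of (2).
> 2. For each $v$, draw $\theta_v$ independently and uniformly from $(0,1]$.
> 3. For each mark $y=(\theta_v+j)/s\le X_v$, $j=0,1,\dots$, create a *request* for $v$ at step $\tau_v(y)$.
> 4. In each complete block, keep as many requests as possible, up to $sK$. Execute them within the block, at most $s$ per step.
> 5. Discard all other requests.

**Theorem 5.4.** *For arbitrary rates and all positive integers $T,K,s$, Algorithm 1 makes at least*
$$\bigl(s(1-e^{-1/s})-s\eta_K\bigr)\,\mathsf{OPT}_T-n-sK$$
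*hits in expectation. In particular, $\mathsf{SCH}_T\ge(1-1/e-\eta_K)\,\mathsf{OPT}_T-n-K$.*

*Proof.* **Step 1: Ignoring conflicts.** Suppose first that every request is executed at its requested step. The marks of $v$ have intensity $s$ on $(0,X_v]$, and each mark $y>1/s$ is preceded by the mark $y-1/s$. By Lemma 5.3, the expected number of hits on $v$ is at least
$$s\int_{1/s}^{X_v}\bigl(1-\rho_v(y-1/s,y)\bigr)\,dy\ge s(1-e^{-1/s})X_v-1.$$
The total is at least $s(1-e^{-1/s})\mathsf{LP}_T-n$. The expected number of requests is $s\,\mathsf{LP}_T$.

**Step 2: Discarded requests.** Let $Z$ be the number of requests in a complete block. Put $\mu=\mathbb EZ$, $C=sK$, and $d=C-\mu$. The first constraint of (2) gives $d\ge0$.

The objects contribute independently to $Z$, and each contribution is the floor or the ceiling of its mean. Hence $\operatorname{Var}Z\le\mu$. By the Cauchy–Schwarz inequality,
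$$\mathbb E(Z-C)_+=\frac{\mathbb E|Z-C|-d}{2}\le\frac{\sqrt{\mu+d^2}-d}{2}=\frac{\mu}{2\bigl(\sqrt{\mu+d^2}+d\bigr)}\le\frac\mu{2\sqrt C}.$$
The last step uses $\mu+d^2=C-d+d^2\ge(\sqrt C-d)^2$.

A final incomplete block has at most $sK$ requests in expectation. Summing over the blocks, we discard at most $s\,\mathsf{LP}_T/(2\sqrt K)+sK$ requests in expectation.

**Step 3: Moved requests.** Moving a request for $v$ within its block can change the value of $N_v$ that it sees only if $v$ is updated after the first step of that block. Requests are independent of updates. So in expectation at most $\delta_Ks\,\mathsf{LP}_T$ requests see a different value.

By (1), discarding a request or changing its value loses at most one hit. The expected number of hits is therefore at least
$$\bigl(s(1-e^{-1/s})-s\eta_K\bigr)\mathsf{LP}_T-n-sK.$$
If the coefficient is negative, the theorem is trivial. Otherwise it follows from Lemma 5.2. □

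**Rare updates.** Suppose that $p_v(t)\le\varepsilon$ for all $v$ and $t$, with no restriction on how the rates vary. For $K=\lceil\varepsilon^{-2/3}\rceil$ we have $\delta_K\le(K-1)\varepsilon$, and so $\eta_K\le\frac32\varepsilon^{1/3}$. The instances of Theorem 4.1 belong to this class when $m$ is large. Hence, as $\varepsilon\to0$, the supremum of $\Gamma$ over the class is
$$\frac e{e-1}+O(\varepsilon^{1/3}).$$
The same instances, with $P=1$, show that the constant $s(1-e^{-1/s})$ is optimal for every $s$.

**Batches.** Suppose that the rates are unrestricted, and that both the crawler and the schedule make $B$ queries per step of the latent process. This is our model with $B-1$ steps of rate zero inserted after every original step. Then $\delta_B=0$, and the guaranteed fraction is $1-1/e-1/(2\sqrt B)$.

### 5.4 Rounding by Matching

When $\eta_K$ is large for every $K$, we resolve conflicts with a matching. The gaps on each object's clock are then random, so we apply Lemma 5.3 at all lags up to $2$.

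**Theorem 5.5.** *For arbitrary rates and every $T$, one can sample in polynomial time a schedule that makes at least*
$$\frac{1+e^{-2}}2\,\mathsf{OPT}_T-2n$$
*hits in expectation. Consequently, $\Gamma\le2/(1+e^{-2})<1.762$ on every instance.*

*Proof.* **Step 1: The schedule.** Take an optimal solution of (2) and the marks of Algorithm 1 with $s=1$. Call the unit interval between two consecutive marks of $v$ a *chunk* of $v$. Join each chunk $J$ of $v$ to each step $t$ by an edge whose weight is the length of $J\cap\tau_v^{-1}(t)$.

The weights sum to $1$ at every chunk and to at most $1$ at every step. The bipartite matching polytope is integral, so the weights are a convex combination of matchings that cover all chunks. Such a combination can be found in polynomial time. Sample a matching from it, and query the owner of each chunk at its matched step.

**Step 2: Two adjacent chunks.** Condition on the offsets. The step matched to a chunk of $v$ is distributed as the image under $\tau_v$ of a uniform point of the chunk. Since $\tau_v$ is nondecreasing, the chunks of $v$ are executed in order.

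Let $b\in(1,X_v-1]$ be a mark of $v$. The two chunks that meet at $b$ are executed at steps $\tau_v(b-\xi)$ and $\tau_v(b+\xi')$. Here $\xi$ and $\xi'$ are uniform on $(0,1)$, but may be dependent. By (3), the second query is a miss with probability $\mathbb E[g(\xi)h(\xi')]$, where
$$g(r)=\rho_v(b-r,b),\qquad h(r)=\rho_v(b,b+r).$$
Both functions are nonincreasing, so their superlevel sets are nested intervals starting at $0$. Thus, for all $\alpha,\beta\ge0$, the probability that $g(\xi)>\alpha$ and $h(\xi')>\beta$ is largest when $\xi=\xi'$. Integrating over $\alpha$ and $\beta$ gives
$$\mathbb E[g(\xi)h(\xi')]\le\int_0^1g(r)h(r)\,dr=\int_0^1\rho_v(b-r,b+r)\,dr.$$

**Step 3: Averaging.** The marks have intensity $1$. By Lemma 5.3 with $a=2r$, the expected number of hits on $v$ is at least
$$\int_1^{X_v-1}\Bigl(1-\int_0^1\rho_v(b-r,b+r)\,dr\Bigr)db\ge X_v-2-X_v\int_0^1e^{-2r}dr=\frac{1+e^{-2}}2X_v-2.$$
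Summing over $v$ and applying Lemma 5.2 completes the proof. □

## 6 FRESHNESS REWARDS

In this section, we consider the second reward proposed in [4]. The *age* of a hit is the number of steps since the earliest update that it discovers. A hit of age $a$ earns $f(a)$, where $f$ is nonnegative and nonincreasing, with $f(0)>0$. A miss earns nothing. (Read literally, equation (4) of [4] pays $f(0)$ for a miss, which we take to be unintended.) Let $\Gamma_f$ denote the value of the graph under this reward. Here it matters that the crawler observes only the outcomes of its own queries.

**Theorem 6.1.** *Every instance with $n$ objects, constant rates, and $P>0$ satisfies $\Gamma_f\le9\lceil\sqrt n\rceil$ for every $f$. For every $n$, some such instance and some $f$ satisfy $\Gamma_f\ge\lfloor\sqrt n\rfloor/2$.*

*Proof.* **Step 1: The lower bound.** Let $m=\lfloor\sqrt n\rfloor$. Take $\mathcal S(m,p)$ together with $n-m^2$ objects that are never updated, and let $f(a)=\mathbb 1\{a<2m-1\}$. A schedule earns at most $(2m-1)p$ per step in expectation.

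Consider the crawler that cycles through the centers. After each hit on a center, it queries all leaves of that star before continuing. If a leaf has an undiscovered update, then either its center has one too, or the leaf is waiting in the current sweep. After $2m^2$ steps without a firing, the crawler has finished its current sweep and one full cycle. At that point, no update is undiscovered and no sweep is in progress.

Call a firing at step $t$ *isolated* if there is no other firing in $[t-2m^2,t+2m]$. After an isolated firing, the center is queried by step $t+m-1$ and all its leaves by step $t+2m-2$. This earns $m$. The expected number of isolated firings per step is at least $mp(1-p)^{m(2m^2+2m+1)}$. Hence
$$\Gamma_f\ge\frac{m^2}{2m-1}(1-p)^{m(2m^2+2m+1)},$$
which exceeds $m/2$ for small $p$.

**Step 2: A bound for all crawlers.** From now on, let $m=\lceil\sqrt n\rceil$. Number the objects so that $p_1\ge\dots\ge p_n$, and put $S=p_1+\dots+p_m$. Write
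$$f(a)=\sum_{L\in\{1,2,\dots,\infty\}}c_L\,\mathbb 1\{a<L\},\qquad c_L\ge0.$$
We claim that in $T$ steps every crawler makes, in expectation, at most $U_LT$ hits of age less than $L$, where
$$U_L=\begin{cases}LS&\text{if }L\le m,\\ \min\{1,P\}&\text{if }L>m.\end{cases}$$
The second case was shown in Theorem 5.1.

For the first case, fix a step $t$, and let $I$ be the set of steps in $(t-L,t]$. Condition on the crawler's random bits and on all updates before $I$. Let $D$ be the set of objects that the crawler would query during $I$ if no update occurred in $I$. This set is now fixed, and $|D|\le L\le m$.

Suppose that no object of $D$ is updated in $I$. By induction over the steps of $I$, the real run has the same queries and observations as this hypothetical run. The object queried at step $t$ then lies in $D$, so it cannot give a hit of age less than $L$. Such a hit therefore has probability at most $L\sum_{v\in D}p_v\le LS$, which proves the claim.

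It follows that every crawler earns at most $\sum_Lc_LU_L$ per step in expectation.

**Step 3: A schedule.** If $p_1\ge1/m$, always query object $1$. This earns at least $f(0)/m$ per step, and no crawler earns more than $f(0)$ per step.

Otherwise, draw the queries independently from the distribution
$$\pi_v=\frac{\mathbb 1\{v\le m\}}{2m}+\frac{p_v}{2P}.$$
Consider an object with $p_v>0$. After a hit on $v$, the next update takes $1/p_v$ steps on average. The next hit follows after $A$ further steps, where $\Pr(A\ge L)=(1-\pi_v)^L$, and it has age $A$. By the renewal-reward theorem, the long-run expected reward per step is $\sum_Lc_LR_L$, where
$$R_L=\sum_{v:\,p_v>0}\frac{1-(1-\pi_v)^L}{1/p_v+1/\pi_v-1}.$$
For finite $L$, the inequality $(1-\pi_v)^L\le1/(1+L\pi_v)$ gives
$$R_L\ge\sum_{v:\,p_v>0}\frac{p_v}{1+p_v/\pi_v}\cdot\frac{L\pi_v}{1+L\pi_v}.\tag{4}$$

**Step 4: Comparison.** It suffices to show that $R_L\ge U_L/(9m)$ for every $L$.

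Let $L\le m$. For $v\le m$ we have $\pi_v\ge1/(2m)$ and $p_v/\pi_v\le2$. Keeping only these terms in (4),
$$R_L\ge\frac S3\cdot\frac L{2m+L}\ge\frac{LS}{9m}.$$

Now let $L>m$, and put $\nu_v=p_v/P$. We have $R_L\ge R_m$ and $\pi_v\ge\nu_v/2$. By (4) and the Cauchy–Schwarz inequality,
$$R_L\ge\frac P{1+2P}\sum_v\frac{m\nu_v^2}{2+m\nu_v}\ge\frac P{1+2P}\cdot\frac m{2n+m}\ge\frac{\min\{1,P\}}{9m}.\qquad\square$$

## 7 CONCLUSION

We measured how much a crawler can gain from the graph in the latent Bernoulli process model. For the long-run hitting rate, the worst-case gain is $e/(e-1)$. This is exact for constant rates, and it is the limiting value for arbitrary seasonal rates as updates become rare in each step. When updates must be found quickly, the worst-case gain under constant rates is $\Theta(\sqrt n)$.

Two cases remain open. With one query per step and large, time-varying update probabilities, we have only placed the worst-case value between $e/(e-1)$ and $2/(1+e^{-2})$. Our results also assume that the rates are known, and do not cover seasonality that must itself be inferred from the queries.
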